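# A universal law for the interpolation peak of random feature regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic equivalents describe the test error of random feature ridge regression (RFRR) away from the interpolation threshold, and they diverge at it. We determine what happens at the threshold. When the numbers of samples $n$ and features $p$ differ by a constant and the ridge is at or below its critical scale, the test error is of order $p$ times the best loss in the model class and does not concentrate. Its limit law does not depend on the feature map, the data or the target. Without regularization, this law is an inverse chi-square with $|n-p|+1$ degrees of freedom. The result is dimension-free and needs only weak concentration. It covers two-layer networks on Gaussian inputs with any non-affine Lipschitz activation, at any polynomial width. The proof extends the Tao–Vu universality theorem for the least singular value to matrices with independent rows and strongly dependent entries. As an application, we derive the scaling laws at the threshold under source and capacity conditions.

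## 1 Introduction

The test error of an unregularized model spikes when its number of parameters reaches the number of samples. This *interpolation peak* separates the two halves of the double descent curve (Belkin et al., 2019). Much of its theory concerns the random feature model of Rahimi and Recht (2007):

$$\hat f(x;a)=\frac1{\sqrt p}\sum_{j\le p}a_j\,\varphi(x,w_j),\qquad a\in\mathbb R^p .$$

The test error of this model was computed under proportional scaling by Mei and Montanari (2022) and under polynomial scaling by Hu, Lu and Misiakiewicz (2024). Defilippis, Loureiro and Misiakiewicz (2024), henceforth DLM, unified these formulas in one dimension-free deterministic equivalent. They proved it under a Hanson–Wright assumption which, as they point out, excludes many nonlinear feature maps.

None of these results reaches the top of the peak. At $n=p$ the DLM formula grows like $\lambda^{-1/2}$ as the ridge $\lambda$ vanishes, while the error of a finite model stays finite. How high is the peak, how wide is its top, and does Gaussian equivalence survive there?

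The answers depend on the smallest singular values of a nearly square feature matrix. Its entries are far from independent: in input dimension $d\ll p$, only $2pd$ random numbers generate all $p^2$ of them. Our main contributions are:

(i) We find the limit law of the excess risk $\mathcal R$ in the critical window, where $|n-p|=O(1)$ and $\lambda\operatorname{Tr}\hat\Sigma^{-1}=O(1)$, with $\hat\Sigma$ the feature covariance. If $\mathcal L_p$ is the best test loss in the model class, then at $\lambda=0$

$$\frac{\mathcal R}{p\,\mathcal L_p}\ \Longrightarrow\ \frac1{\chi^2_{|n-p|+1}} .$$

This holds for ReLU networks with $p\le d^K$, for any fixed $K$.

(ii) We prove that the smallest singular values have the same limit law as those of a Gaussian matrix. Quadratic forms in the features may have a variance $p^{1-\delta}$ times larger than Hanson–Wright allows. The theorem also covers log-concave rows and random tensors.

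(iii) Under source and capacity conditions with exponents $(r,\alpha)$, we show that the divergence stops at $\lambda\asymp n^{-1-\alpha}$. With noiseless labels, the height of the peak diverges if and only if $2\alpha r<1$.

**Further related works —** Exact ridgeless formulas for Gaussian covariates are classical (Breiman and Freedman, 1983; Belkin, Hsu and Xu, 2020). The smallest singular values of Gaussian matrices were described by Edelman (1988) and Ramírez and Rider (2009).

The closest work is that of Tao and Vu (2010), who proved universality for independent entries. Che and Lopatto (2019) treated sparse independent entries, and Nguyen and Vu (2018) studied the normal vector of a random hyperplane. For log-concave rows, small-ball estimates for the least singular value are known (Adamczak et al., 2012; Tikhomirov, 2020).

Weak concentration of quadratic forms gives the global Marchenko–Pastur law (Bai and Zhou, 2008). Fan, Ma, Paquette and Wang (2026) prove local laws for dependent entries, including random features, under Hanson–Wright-type concentration and away from the origin. Wen et al. (2025) show that Gaussian equivalence can fail beyond proportional scaling for non-quadratic losses. We know of no earlier limit law for the least singular value, or for the risk at the threshold, of a nonlinear network.

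Our proof borrows three ideas. The reduction to a small null space, by sampling columns of the inverse, is due to Tao and Vu. Martingales that add one row at a time were used for ridge regression by Cheng and Montanari (2024). The Gaussianity of uniformly random projections goes back to Sudakov (1978) and Diaconis and Freedman (1984). The new step is Proposition B.1, which shows that the null space of the data acts like a uniformly random subspace.

## 2 Setting

Let $(x_i,y_i)_{i\le n}$ be i.i.d., with target $f_\star(x)=\mathbb E[y\mid x]$, noise $\varepsilon=y-f_\star(x)$ and $\sigma_\varepsilon^2=\mathbb E\varepsilon^2$. Write $z=p^{-1/2}(\varphi(x,w_j))_{j\le p}$, and let $Z\in\mathbb R^{n\times p}$ have rows $z_i$. The estimator and its excess risk are

$$\hat a_\lambda=\arg\min_a\Big\{\sum_{i\le n}(y_i-\langle a,z_i\rangle)^2+\lambda|a|^2\Big\},\qquad \mathcal R=\mathbb E_x\big(f_\star(x)-\hat f(x;\hat a_\lambda)\big)^2 .$$

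The value $\lambda=0$ means the minimum-norm least-squares solution. We do not average $\mathcal R$ over the label noise, because its effect does not concentrate at the threshold.

We condition on the weights, and assume that $\hat\Sigma=\mathbb E[zz^\top]$ is invertible. The *whitened feature* $g=\hat\Sigma^{-1/2}z$ is isotropic, meaning $\mathbb E[gg^\top]=I$. It need not be centered. The best coefficients and the best loss in the class are

$$a_\star=\hat\Sigma^{-1}\mathbb E[yz],\qquad \mathcal L_p=\mathbb E(y-\langle a_\star,z\rangle)^2 .$$

Thus $\mathcal L_p$ is $\sigma_\varepsilon^2$ plus the approximation error. We assume that it is positive.

All objects may depend on $p$, and limits are taken as $p\to\infty$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\Rightarrow$ for convergence in law.

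## 3 The limit law

**Assumption 3.1 (Weak concentration).** There are $\delta\in(0,1/2]$ and constants $C_q$ such that, for an independent copy $g'$ of $g$, all $q\ge1$ and all symmetric $A$,

$$\big\||g|^2-p\big\|_q+\big\|\langle g,g'\rangle\big\|_q\le C_q\,p^{1-\delta},\qquad \operatorname{Var}(g^\top Ag)\le C_2\,p^{1-\delta}\|A\|_F^2 .$$

With $\delta=0$, these bounds hold for every isotropic vector with $|g|\le C\sqrt p$. So the assumption asks for an arbitrarily small polynomial gain over the trivial bounds.

**Assumption 3.2.**

(i) For some $a_0\in\mathbb R^p$ and all $q$, we have $\|y-\langle a_0,z\rangle\|_q\le C_q\sqrt{\mathcal L_p}$.

(ii) $\|\hat\Sigma^{-1}\|+|a_\star|^2/\mathcal L_p=o(\operatorname{Tr}\hat\Sigma^{-1})$.

Part (i) is a moment condition. It allows misspecified targets and noise that depends on $x$. Part (ii) says that neither a single direction nor the signal dominates the penalty.

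**Main result —** We first define the limit.

**Definition 1 (Peak law).** For an integer $m\ge0$, let $s_1\le s_2\le\cdots$ be the singular values of a $(p+m)\times p$ standard Gaussian matrix. The sequence $(ps_j^2)_{j\ge1}$ converges in finite-dimensional distributions to the hard-edge process $0<\zeta_1<\zeta_2<\cdots$ (Ramírez and Rider, 2009, Theorem 1). With independent standard normals $\gamma_j$, set

$$\Xi_m(\theta)=\sum_{j\ge1}\frac{\zeta_j\,\gamma_j^2}{(\zeta_j+\theta)^2},\qquad \theta\ge0 .$$

**Theorem 3.3 (Test error at the threshold).** Suppose that Assumptions 3.1 and 3.2 hold, that $|n-p|=m$ is fixed, and that $\lambda\operatorname{Tr}\hat\Sigma^{-1}\to\theta\in[0,\infty)$. Then

$$\frac{\mathcal R}{p\,\mathcal L_p}\ \Longrightarrow\ \Xi_m(\theta).$$

The variable $\Xi_m(0)$ has the law of $1/\chi^2_{m+1}$. If $\lambda=0$ and $n\ge p$, Assumption 3.2(ii) is not needed.

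**Theorem 3.4 (Hard-edge universality).** Suppose that Assumption 3.1 holds, that $\|\hat\Sigma^{-1}\|=o(\operatorname{Tr}\hat\Sigma^{-1})$, and that $|n-p|=m$ is fixed. List the $n\wedge p$ singular values of $Z$ in increasing order. Then, for every fixed $J$,

$$\big(\operatorname{Tr}(\hat\Sigma^{-1})\,s_j(Z)^2\big)_{j\le J}\ \Longrightarrow\ (\zeta_j)_{j\le J}.$$

In particular, Edelman's law holds for $n=p$:

$$\mathbb P\big(\operatorname{Tr}(\hat\Sigma^{-1})\,s_1(Z)^2>t\big)\to e^{-t/2-\sqrt t}.$$

We make four remarks.

(a) The limit $\Xi_m(\theta)$ is never constant. Hence no deterministic equivalent exists in this window.

(b) The input dimension does not appear. The feature map, the data and the target enter only through the two numbers $\mathcal L_p$ and $\operatorname{Tr}\hat\Sigma^{-1}$.

(c) Some gain in the variance bound is necessary. Let $g$ equal $\sqrt2(\gamma,0)$ or $\sqrt2(0,\gamma)$ with equal probability, where $\gamma\sim\mathcal N(0,I_{p/2})$. The first bound of Assumption 3.1 holds with $\delta=1/2$ and the second with $\delta=0$. Yet the square matrix is singular with probability tending to one.

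(d) We prove convergence in law, without a rate. We make no claim about expectations, or about regimes in which $m$ or $\theta$ grows with $p$.

**Particular cases —** The assumptions can be checked directly for nonlinear features.

**Corollary 3.5 (Two-layer networks).** Let $x\sim\mathcal N(0,\Lambda)$ and $\varphi(x,w)=\sigma(\langle w,x\rangle)$, where $\sigma$ is a fixed Lipschitz function that is not affine. Suppose that, for some $\kappa\in(0,1]$,

$$\max_{i,j\le p}\big|w_i^\top\Lambda w_j-\mathbf 1_{i=j}\big|\le p^{-\kappa}.$$

Then Theorem 3.4 applies, and $\operatorname{Tr}\hat\Sigma^{-1}\asymp p^2$. If also $\|y\|_q\le C_q$ for all $q$ and $\sigma_\varepsilon\ge c>0$, then Theorem 3.3 applies.

For $\Lambda=I_d$ and weights uniform on the unit sphere, the maximum is $O(\sqrt{\log p/d})$ with high probability. So the corollary covers all widths $p\le d^K$. The peak has height of order $n$, and it saturates at $\lambda\asymp n^{-2}$. Fixed input dimension is not covered.

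**Corollary 3.6 (Other dependent rows).** Assumption 3.1 holds for an isotropic $g\in\mathbb R^p$ in each of the following cases.

1. $g$ satisfies a Poincaré inequality with constant $O(p^{1-2\delta})$.
2. $g$ is centered and log-concave.
3. $g$ is the tensor product of a fixed number of independent standard Gaussian vectors of equal dimension.

## 4 Scaling laws

**Context —** DLM write $\varphi(x,w)=\sum_k\xi_k\psi_k(x)\phi_k(w)$ and $f_\star=\sum_k\beta_k\psi_k$ with orthonormal $(\psi_k)$ and $(\phi_k)$, and set $\Sigma=\operatorname{diag}(\xi_k^2)$. Written for the whitened vectors $v=(\psi_k(x))_k$ and $v=(\phi_k(w))_k$, their concentration assumption is

$$\mathbb P\big(|v^\top Av-\operatorname{Tr}A|\ge t\|A\|_F\big)\le Ce^{-t/C}\quad\text{for all trace-class }A\succeq0. \tag{1}$$

Their approximation limit $n\to\infty$ is described by two numbers $\nu_{\mathsf A}$ and $\mathsf L_{\mathsf A}$:

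$$p=\operatorname{Tr}\Sigma(\Sigma+\nu_{\mathsf A})^{-1},\qquad \mathsf L_{\mathsf A}=\sigma_\varepsilon^2+\nu_{\mathsf A}\langle\beta,(\Sigma+\nu_{\mathsf A})^{-1}\beta\rangle .$$

For $\xi_k^2=k^{-\alpha}$ and $p=n$, their guarantee stops near $\lambda=n^{1-\alpha-1/12}$ (DLM, Remark 4.1).

**Results —** The same two numbers govern the threshold.

**Theorem 4.1 (Rates at the threshold).** Let the weights be i.i.d. and independent of the data. Assume (1), $\xi_k^2=k^{-\alpha}$ with $\alpha>1$, $\|\varepsilon\|_q\le C_q\sigma_\varepsilon$ for all $q$, and $\mathsf L_{\mathsf A}>0$. If $|n-p|=m$ is fixed and $\lambda p/\nu_{\mathsf A}\to\theta\in[0,\infty)$, then

$$\frac{\mathcal R}{p\,\mathsf L_{\mathsf A}}\ \Longrightarrow\ \Xi_m(\theta).$$

Here $\nu_{\mathsf A}\asymp p^{-\alpha}$, so the critical ridge is $\lambda\asymp n^{-1-\alpha}$. Under the source condition $\beta_k^2=k^{-1-2\alpha r}$ with $r\ne1/2$, the risk has exact order

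$$n\sigma_\varepsilon^2+n^{1-\alpha(2r\wedge1)}$$

in probability. At $r=1/2$ the second term gains a factor $\log n$.

With noiseless labels, the interpolating model at $n=p$ therefore has three behaviours. It is consistent when $2\alpha r>1$. Its risk diverges when $2\alpha r<1$. Its risk stays random and of order one when $2\alpha r=1$.

# Appendix

## A Background

Constants $C,c$ may depend on the constants in the assumptions and on fixed parameters, but never on the dimension. We use four standard facts.

**(F1) Burkholder–Rosenthal** (Burkholder, 1973). For real martingale differences $X_k$ with conditional variances $\sigma_k^2$, and $q\ge2$,

$$\mathbb E\Big|\sum X_k\Big|^q\le C\,\mathbb E\Big(\sum\sigma_k^2\Big)^{q/2}+C\sum\mathbb E|X_k|^q .$$

**(F2) Matrix Freedman** (Tropp, 2011). Consider a symmetric $d\times d$ martingale started at $0$. Suppose its differences have norm at most $R$ and its predictable quadratic variation has norm at most $s^2$. Then its top eigenvalue ever exceeds $t$ with probability at most $d\exp(-t^2/(2s^2+2Rt/3))$.

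**(F3) Traceless tensors.** Let $U$ be a $k$-dimensional space with identity $P$. Let $\operatorname{harm}_U$ be the orthogonal projection of symmetric $r$-tensors on $U$ onto the traceless ones. Its kernel consists of the symmetrizations of tensors $P\otimes S$. For $x\in U$ and a unit vector $u\in U$, the Gegenbauer formula reads

$$\langle\operatorname{harm}_Ux^{\otimes r},u^{\otimes r}\rangle=\sum_{j\le r/2}\frac{(-1)^j\,r!}{2^jj!\,(r-2j)!}\,\frac{|x|^{2j}\langle x,u\rangle^{r-2j}}{\prod_{i=1}^j(k+2r-2-2i)} . \tag{2}$$

When $|x|^2/k\to1$ and $k\to\infty$, this becomes the Hermite polynomial $\mathrm{He}_r(\langle x,u\rangle)$.

**(F4) Wishart matrices.** Let $S$ be standard $d\times d$ Wishart with $\nu\ge d$ degrees of freedom, and let $V$ have $l$ orthonormal columns. Then $(V^\top S^{-1}V)^{-1}$ is standard Wishart with $\nu-d+l$ degrees of freedom. If $\nu>d+1$, then $\mathbb E\operatorname{Tr}S^{-1}=d/(\nu-d-1)$.

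## B Proof of the limit law

We expose the rows of a square matrix one at a time and follow their null space. Section B.2 shows that the law of a fresh row, projected on this space, becomes Gaussian. Section B.3 continues down to bounded dimension. Section B.4 deduces the universality of the inverse matrix, and Section B.5 proves the two theorems.

### B.1 Preliminaries

In Sections B.1–B.4, $g\in\mathbb R^N$ is isotropic with law $\mu$ and satisfies Assumption 3.1 with $N$ in place of $p$. The matrix $G$ has i.i.d. rows $g_1,\dots,g_N\sim\mu$.

Set $U_N=\mathbb R^N$. Given $U_k$, with orthogonal projection $P_k$, define

$$\omega_k=P_kg_k/|P_kg_k|,\qquad U_{k-1}=U_k\cap\omega_k^\perp .$$

If $P_kg_k=0$, take any unit vector $\omega_k\in U_k$. Then $\dim U_k=k$, and $U_k=\{g_{k+1},\dots,g_N\}^\perp$ whenever these rows are linearly independent. Time runs downwards in $k$, and $\mathbb E_k$ denotes conditioning on $g_{k+1},\dots,g_N$. The symbols $\mathbb E_g$ and $\|\cdot\|_q$ refer to a fresh copy of $g$. Put

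$$Y_k(v)=|P_kv|^2/k,\qquad \Delta_k=Y_k-1 .$$

By isotropy, $\mathbb E_g\Delta_k(g)=0$.

### B.2 The null space at polynomial scales

**Proposition B.1.** Fix $0<\epsilon\le\delta/2$, $D\ge1$ and $r_0\ge1$. Let $k_\epsilon=\lceil N^\epsilon\rceil$ and $\eta=N^{-\epsilon/8}$. For large $N$ and any fixed unit vector $v$, the following hold with probability at least $1-N^{-D}$:

(a) $|\Delta_k(g_k)|\le\eta$ for all $k>k_\epsilon$;

(b) $|NY_{k_\epsilon}(v)-1|\le C\eta\log N$;

(c) $\mathbb E_g\langle g,u\rangle^4\le C$ for all unit $u\in U_{k_\epsilon}$.

With probability at least $1-N^{-\delta/4}$, and with $\gamma\sim\mathcal N(0,1)$:

(d) $|\mathbb E_g\langle g,u\rangle^r-\mathbb E\gamma^r|\le C\eta$ for all unit $u\in U_{k_\epsilon}$ and all $r\le r_0$.

*Proof.* **Step 0: Stopping.** Put $\rho=N^{-\epsilon/2}$, so that $\eta=\rho^{1/4}$. Fix an integer $q\ge\max\{r_0,24(D+20)/\epsilon\}$. Call $U_k$ *good* if:

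- (G1) $\|\langle g,u\rangle^2\|_q\le\rho k$ and $\mathbb E_g\langle g,u\rangle^4\le\rho k$ for all unit $u\in U_k$;
- (G2) $\operatorname{Var}_g(g^\top Ag)\le\rho^{1/3}k\|A\|_F^2$ for all symmetric $A=P_kAP_k$;
- (G3) $\|\Delta_k\|_q\le\rho^{1/3}$.

Let $\tau$ be the largest $k\ge k_\epsilon$ for which $U_k$ is not good, or $\tau=k_\epsilon$ if there is none. We show that $U_\tau$ is good with high probability. This forces $\tau=k_\epsilon$.

For $k>\tau$ let $\Omega_k=\{|\Delta_k|\le\eta\}$. By (G3), $\mu(\Omega_k^c)\le\rho^{q/12}\le N^{-D-20}$. We may therefore draw $g_k$ from $\mu(\cdot\mid\Omega_k)$ as long as $k>\tau$, at a cost of $N^{-D-19}$ in total variation. Then (a) holds on $\{\tau=k_\epsilon\}$.

Set $f_k=-\mathbf 1_{\Omega_k}\Delta_k/(1+\Delta_k)$. Then $|f_k|\le2\eta$ and $\mathbf 1_{\Omega_k}/(1+\Delta_k)=1+f_k-\mathbf 1_{\Omega_k^c}$. Since $\mathbb E|g|^4\le CN^2$, Cauchy–Schwarz gives

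$$k\,\mathbb E_k[\omega_k\omega_k^\top]=P_k+\mathbb E_g[f_k(g)P_kgg^\top P_k]+\mathcal E_k,\qquad\|\mathcal E_k\|\le N^{-5}. \tag{3}$$

For $k>\tau$ and unit $u\in U_k$, equation (3) and (G1) yield

$$|k\,\mathbb E_k\langle u,\omega_k\rangle^2-1|\le3\eta,\qquad\mathbb E_k\langle u,\omega_k\rangle^4\le C\rho/k,\qquad\mathbb E_k\langle u,\omega_k\rangle^{2q}\le C\rho^q. \tag{4}$$

**Step 1: Contraction of the moment tensors.** For $1\le r\le2q$ let $H_r(k)=\operatorname{harm}_{U_k}\mathbb E_g(P_kg)^{\otimes r}$. We claim that

$$\mathbb E\big[\tau^{-r}\|H_r(\tau)\|_F^2\big]\le CN^{-r\delta}. \tag{5}$$

Fix $k>\tau$ and write $H=H_r(k)$ and $\omega=\omega_k$. Restriction to $U_{k-1}$ maps the kernel of $\operatorname{harm}_{U_k}$ into that of $\operatorname{harm}_{U_{k-1}}$. Hence $H_r(k-1)$ is an orthogonal projection of $H|_{U_{k-1}}$.

Let $\pi_i$ apply $\omega\omega^\top$ to the $i$-th slot of a tensor. These projections commute, so Bonferroni's inequality gives $\prod_i(1-\pi_i)\preceq1-\sum_i\pi_i+\sum_{i<j}\pi_i\pi_j$. Therefore

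$$\|H_r(k-1)\|_F^2\le\|H\|_F^2-r\|H(\omega,\cdot)\|_F^2+\tbinom r2\|H(\omega,\omega,\cdot)\|_F^2 .$$

By (4), $\mathbb E_k\|H(\omega,\cdot)\|_F^2\ge(1-3\eta)\|H\|_F^2/k$. Each matrix slice $H_I$ of $H$ is traceless, so $g^\top H_Ig$ is centered. Then (G2) gives

$$\mathbb E_k\|H(\omega,\omega,\cdot)\|_F^2\le\frac C{k^2}\sum_I\operatorname{Var}_g(g^\top H_Ig)\le\frac{C\eta}k\|H\|_F^2 .$$

So one step multiplies $k^{-r}\|H_r(k)\|_F^2$ by at most $1+C\eta/k+C/k^2$ in conditional mean. The product of these factors is bounded, because $\eta\log N\to0$. At the start,

$$\|H_r(N)\|_F^2\le\|\mathbb Eg^{\otimes r}\|_F^2=\mathbb E\langle g,g'\rangle^r\le CN^{r(1-\delta)}.$$

This proves (5).

**Step 2: Property (G2) at $\tau$.** On symmetric matrices, let $\mathcal T$ be the covariance operator of $gg^\top$, and let $\Pi_kA=P_kAP_k$. Put $\mathcal K_k=\mathcal T^{1/2}\Pi_k\mathcal T^{1/2}$. Property (G2) says that $\|\mathcal K_k\|\le\rho^{1/3}k$.

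Let $k>\tau$ and $\mathcal D_k=\mathcal K_k-\mathcal K_{k-1}\succeq0$. The operator $\Pi_k-\Pi_{k-1}$ is the projection onto the matrices $A=\omega_kw^\top+w\omega_k^\top$ with $w\in U_k$. For these, $\|A\|_F^2\ge2|w|^2$, and (G1) gives $\operatorname{Var}_g(g^\top Ag)\le4\rho k|w|^2$. Hence $\|\mathcal D_k\|\le2\rho k$.

For $A=\Pi_kA$ we have

$$\langle A,(\Pi_k-\Pi_{k-1})A\rangle=2|A\omega_k|^2-(\omega_k^\top A\omega_k)^2\in\big[\,|A\omega_k|^2,\ 2|A\omega_k|^2\,\big].$$

By (4) it follows that

$$\frac{1-3\eta}k\,\mathcal K_k\preceq\mathbb E_k\mathcal D_k\preceq\frac3k\,\mathcal K_k .$$

Now write

$$\frac{\mathcal K_{k-1}}{k-1}-\frac{\mathcal K_k}k=\frac{\mathcal K_k/k-\mathbb E_k\mathcal D_k}{k-1}+\frac{\mathbb E_k\mathcal D_k-\mathcal D_k}{k-1}.$$

Summed over $k>\tau$, the first terms are $\preceq C\eta\rho^{1/3}\log N=o(\rho^{1/3})$. The second terms are martingale differences of norm at most $C\rho$. Since $\mathcal D_k^2\preceq2\rho k\,\mathcal D_k$, their conditional second moments are $\preceq C\rho/k$. By (F2), the top eigenvalue of their sum exceeds $\rho^{1/3}/2$ with probability at most $N^2\exp(-c\rho^{-1/3}/\log N)$.

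Finally, $\|\mathcal K_N\|/N\le CN^{-\delta}=o(\rho^{1/3})$. So (G2) holds at $\tau$ outside an event of probability $N^{-D-1}$.

**Step 3: Property (G3) at $\tau$.** Define

$$(\mathcal S_kf)(v)=k^{-1}\mathbb E_g[f(g)\langle v,P_kg\rangle^2].$$

We have $Y_{k-1}(v)-Y_k(v)=(Y_k(v)-\langle v,\omega_k\rangle^2)/(k-1)$. So, by (3),

$$Y_{k-1}(v)-Y_k(v)=-\frac{(\mathcal S_kf_k)(v)+v^\top\mathcal E_kv/k}{k-1}+X_k(v), \tag{6}$$

where $X_k(v)$ is a martingale difference. By (4),

$$\mathbb E_kX_k(v)^2\le C\rho\,Y_k(v)^2/k,\qquad\mathbb E_k|X_k(v)|^q\le C\rho^qY_k(v)^q .$$

*The martingale.* Apply (F1) for each $v$ and integrate over $v\sim\mu$. Use Minkowski's inequality and the bound $\|Y_k\|_q\le2$, valid for $k>\tau$. This gives

$$\mathbb E\Big\|\sum_{k>\tau}X_k\Big\|_q^q\le C(\rho\log N)^{q/2}+CN\rho^q\le C(\rho\log N)^{q/2}.$$

By Markov's inequality, $\|\sum_{k>\tau}X_k\|_q\le\rho^{1/3}/2$ outside an event of probability $N^{-D-1}$.

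*The drift.* The operator $\mathcal S_k$ is self-adjoint on $L^2(\mu)$, has a nonnegative kernel, and satisfies $\mathcal S_k1=1+\Delta_k$. For centered $f$, duality and (G2) give

$$0\le\langle f,\mathcal S_kf\rangle=k^{-1}\|\mathbb E_g[f(g)P_kgg^\top P_k]\|_F^2\le\rho^{1/3}\|f\|_2^2 .$$

Together with (G3), this shows that $f\mapsto\mathbf 1_{\{\Delta_k\le1\}}(\mathcal S_kf-\mathbb E_gf)$ has norm at most $3\rho^{1/3}$ on $L^2$. Its norm on $L^\infty$ is at most $3$. By Riesz–Thorin interpolation, its norm on $L^q$ is at most $C\rho^{2/(3q)}$.

We apply this to $f_k$, using three bounds:

- $\|f_k\|_q\le2\rho^{1/3}$;
- $|\mathbb E_gf_k|\le2\|\Delta_k\|_2^2+\mu(\Omega_k^c)^{1/2}\le3\rho^{2/3}$, because $\Delta_k$ is centered;
- $|\mathcal S_kf_k|\le2\eta(1+\Delta_k)\le4\eta\Delta_k$ on $\{\Delta_k>1\}$.

They give $\|\mathcal S_kf_k\|_q\le C\rho^{1/3}\rho^{2/(3q)}$. The term $v^\top\mathcal E_kv$ has $L^q$ norm at most $CN^{-4}$. Summing (6) over $k$ costs a factor $\log N$, so the total drift is $o(\rho^{1/3})$ in $L^q$. Since $\|\Delta_N\|_q\le CN^{-\delta}$, property (G3) holds at $\tau$.

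**Step 4: Property (G1) at $\tau$.** By (5), $\|H_{2q}(\tau)\|_F\le\tau^qN^{-q\delta/2}$ outside an event of probability $CN^{-q\delta}$. For unit $u\in U_\tau$, formula (2) and Young's inequality give

$$\mathbb E_g\langle g,u\rangle^{2q}\le2\|H_{2q}(\tau)\|_F+C\|Y_\tau\|_q^q .$$

Put $T=\langle g,u\rangle^2$. Using Step 3,

$$\|T\|_q\le C(\tau N^{-\delta/2}+1)\le C\tau N^{-\epsilon}. \tag{7}$$

Since $\mathbb E_gT=1$, Hölder's inequality gives $\mathbb E_gT^2\le\|T\|_q^{q/(q-1)}\le C\tau N^{-\epsilon+1/(q-1)}$. Both bounds are below $\rho\tau$. So $U_\tau$ is good and $\tau=k_\epsilon$.

**Step 5: Conclusion.** Part (a) is now proved. At $\tau=k_\epsilon$, the bound (7) reads $\|\langle g,u\rangle\|_{2q}\le C$, which gives (c).

For (b), use (6) with the fixed vector $v$, and also stop if $NY_k(v)>2$. By (4), the total drift of $NY_k(v)$ is at most $C\eta\log N$. By (F1), its martingale part is at most $\eta$ outside an event of probability $N^{-D-1}$. So the extra stopping does not occur, and (b) holds.

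For (d), the bound (5) and Markov's inequality give $\|H_r(k_\epsilon)\|_F\le\eta$ for all $r\le r_0$, outside a further event of probability $CN^{-3\delta/8}$. By (2), (G3), (7) and Cauchy–Schwarz,

$$|\langle H_r(k_\epsilon),u^{\otimes r}\rangle-\mathbb E_g\mathrm{He}_r(\langle g,u\rangle)|\le C(k_\epsilon^{-1}+\rho^{1/3})\le C\eta .$$

Thus the Hermite moments of orders $1,\dots,r_0$ are $O(\eta)$, which is (d). ∎

### B.3 The null space at bounded scales

Set $k_0=\lceil N^{\delta/2}\rceil$ and $k_1=\lceil N^{\delta/40}\rceil$. Let $\mathcal A$ be the event in Proposition B.1(d) for $\epsilon=\delta/2$ and $r_0=8$. It depends only on $U_{k_0}$.

On $\mathcal A$, polarization shows that the mixed moments of order at most $8$ along unit vectors of $U_{k_0}$ are within $CN^{-\delta/16}$ of their Gaussian values. Expanding in an orthonormal basis, we get for $k\le k_1$

$$\mathbb E_g(|P_kg|^2-k)^4\le Ck^2+Ck^4N^{-\delta/16}\le Ck^2. \tag{8}$$

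**Lemma B.2.** For fixed $L\ge1$ and $s\in\{1,2,4\}$, uniformly over unit vectors $v$,

$$\mathbb E\,(NY_L(v))^s=1+O(L^{-1/2})+o(1).$$

*Proof.* Work on $\mathcal A$ with $2\le k\le k_1$. Let $u\in U_k$ be a unit vector and $t=\langle u,\omega_k\rangle^2$. By (8), $\|\Delta_k\|_4\le Ck^{-1/2}$, and the event $|P_kg_k|^2<k/2$ has conditional probability at most $Ck^{-2}$. On that event, both $t$ and $\langle u,g_k\rangle^2/k$ are at most $1$. Off it,

$$|t-\langle u,g_k\rangle^2/k|\le2|\Delta_k(g_k)|\langle u,g_k\rangle^2/k,\qquad t\le2\langle u,g_k\rangle^2/k .$$

Hence $\mathbb E_kt=1/k+O(k^{-3/2})$ and $\mathbb E_kt^2=O(k^{-2})$.

Take $u$ along $P_kv$. Then $Y_{k-1}(v)=\frac k{k-1}(1-t)Y_k(v)$, and so

$$\mathbb E_kY_{k-1}(v)^s=(1+O(k^{-3/2}))\,Y_k(v)^s .$$

Iterate from $k_1$ down to $L$, starting from Proposition B.1(b) with $\epsilon=\delta/40$ and $D=5$. If (b) holds but $\mathcal A$ fails, then $NY_L(v)\le2k_1$, which contributes at most $(2k_1)^4N^{-\delta/4}=o(1)$. If (b) fails, then $NY_L(v)\le N$, which contributes at most $N^{-1}$. ∎

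From now on, $V$ is a deterministic $N\times l$ matrix with orthonormal columns and $l$ is fixed. The matrix $A\succeq0$ is deterministic, with $\operatorname{Tr}A=N$ and $\|A\|=o(N)$.

**Lemma B.3.** Fix $L$. Let $O\in\mathbb R^{N\times L}$ be a uniformly random orthonormal basis of $U_L$, and let $B$ have rows $O^\top g_1,\dots,O^\top g_L$. Then $(B,\sqrt N\,O^\top V)$ converges in law to a pair of independent standard Gaussian matrices. Moreover, $O^\top AO\to I_L$ in probability.

*Proof.* Given $O$ and $g_{L+1},\dots,g_N$, the rows of $B$ are i.i.d. By Proposition B.1(d) and polarization, each of their conditional moments converges in probability to its Gaussian value. So $B$ is asymptotically Gaussian and independent of the conditioning.

Next fix $L'>L$, and let $O'$ be a random orthonormal basis of $U_{L'}$. By the same argument, the vectors $O'^\top g_j$ for $L<j\le L'$ are asymptotically Gaussian and independent of $O'$. Their null space is $U_L$, written in the basis $O'$. So $O'^\top O$ is asymptotically a uniform $L$-frame in $\mathbb R^{L'}$, independent of $M=\sqrt{N/L'}\,O'^\top V$.

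By Lemma B.2 and polarization, $\limsup_N\mathbb E\|M^\top M-I\|_F^2\le C/\sqrt{L'}$. Also,

$$\sqrt N\,O^\top V=\sqrt{L'}\,(O'^\top O)^\top M .$$

A fixed block of a Haar orthogonal matrix of size $L'$, multiplied by $\sqrt{L'}$, converges to a standard Gaussian matrix. Letting $N\to\infty$ and then $L'\to\infty$ proves the first claim.

For the second claim, diagonalize $A=\sum_j\alpha_jv_jv_j^\top$ and put $c_j=\sqrt N\,O^\top v_j$. Then

$$O^\top AO-I=\sum_j\frac{\alpha_j}N(c_jc_j^\top-I).$$

By Lemma B.2, $\mathbb E|c_j|^8\le C$. The first claim holds for every sequence of orthonormal pairs. Hence $\mathbb E\langle c_ic_i^\top-I,c_jc_j^\top-I\rangle\to0$ uniformly over $i\ne j$. It follows that $\mathbb E\|O^\top AO-I\|_F^2\le o(1)+C\|A\|/N\to0$. ∎

### B.4 Universality of the inverse

When $G$ is invertible, let $h_1,\dots,h_N$ be the columns of $G^{-1}$, and set

$$T_i=|h_i|^2+h_i^\top Ah_i+N|V^\top h_i|^2 .$$

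**Lemma B.4.** The matrix $G$ is invertible with probability tending to one, and $N^{-1}\sum_iT_i^{4/3}$ is tight.

*Proof.* Let $t_k=k-k^{7/8}$ for $L<k\le k_1$, and $t_k=t>0$ for $k\le L$. By (8), for $L<k\le k_1$,

$$\mathbb P(\mathcal A,\ |P_kg_k|^2<t_k)\le Ck^{-3/2}.$$

For fixed $k$, Lemma B.3 gives $|P_kg_k|^2\Rightarrow\chi_k^2$. So, choosing $L$ large and then $t$ small, the event

$$\mathcal G=\{|P_kg_k|^2\ge t_k\text{ for all }k\le k_1\}$$

has probability as close to one as we wish. With Proposition B.1(a), this proves invertibility.

For $k\le k_1$, let $(h_i^{(k)})_{i>k}$ be the dual basis of $(g_i)_{i>k}$ in their span. For $i>k_1$, let $U^{(i)}=\{g_j:j>k_1,\ j\ne i\}^\perp$. Then $|h_i^{(k_1)}|^{-1}$ is the length of the projection of $g_i$ on $U^{(i)}$.

For each $i>k_1$, reorder these rows so that $g_i$ is exposed last. Apply Proposition B.1 with $D=2$, using (a) at scale $k_1$ and (c) at scale $k_0$. A union bound gives an event $\mathcal B$ of probability $1-o(1)$, determined by $(g_j)_{j>k_1}$, on which for all $i>k_1$

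$$|h_i^{(k_1)}|^2\le2/k_1,\qquad\mathbb E_g\langle g,u\rangle^4\le C|u|^4\quad\text{for all }u\in U^{(i)}.$$

For $k\le k_1<i$ we have $h_i^{(k)}\in U^{(i)}$ and

$$h_i^{(k-1)}=h_i^{(k)}-\langle g_k,h_i^{(k)}\rangle\frac{P_kg_k}{|P_kg_k|^2}.$$

The two terms on the right are orthogonal. So on $\mathcal B$, by isotropy,

$$\mathbb E_k\big[|h_i^{(k-1)}|^4\,\mathbf 1\{|P_kg_k|^2\ge t_k\}\big]\le|h_i^{(k)}|^4\,(1+2/t_k+C/t_k^2).$$

The product of these factors over $k\le k_1$ is at most $C_{L,t}k_1^2$. Hence $\mathbb E[|h_i|^4\mathbf 1_{\mathcal B\cap\mathcal G}]\le4C_{L,t}$, and $N^{-1}\sum_{i>k_1}|h_i|^4$ is tight. By exchangeability, so is the sum over $i\le N-k_1$, and hence so is the full sum.

Finally, write $T_i=|h_i|^2W_i$. The direction of $h_i$ is the normal to the other $N-1$ rows. Apply Lemma B.2 with $L=1$ to the columns of $V$ and to the eigenvectors of $A$. With Jensen's inequality, this gives $\mathbb E[W_i^4;\,G\text{ invertible}]\le C$. Young's inequality $T_i^{4/3}\le|h_i|^4+W_i^4$ concludes the proof. ∎

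Call $\langle h_i,h_j\rangle$, $\langle h_i,Ah_j\rangle$ and the coordinates of $\sqrt N\,V^\top h_i$ the *entries*. Fix $b\ge0$. A *monomial statistic* is a quantity

$$N^{-s}\sum_{i_1,\dots,i_s>b}\Psi(i_1,\dots,i_s),\qquad s\ge0 .$$

Here $\Psi$ is a product of entries with indices among $1,\dots,b,i_1,\dots,i_s$, in which each summation index occurs exactly twice.

**Proposition B.5.** Any finite family of monomial statistics converges jointly in law. The limit does not depend on $\mu$, $V$ or $A$. Replacing $A$ by $I$ in any factor changes a statistic by $o_{\mathbb P}(1)$.

*Proof.* In the notation of Lemma B.3, $(h_1,\dots,h_L)=OB^{-1}$. So the entries with indices at most $L$ have a universal joint limit, in which $A$ acts as $I$.

Multiply $\Psi$ by a continuous cutoff for each of its indices $i$, equal to $1$ when $T_i\le R$ and to $0$ when $T_i\ge2R$. We have $|\Psi|\le T_{i_1}\cdots T_{i_s}$, up to a tight factor from the fixed indices. By Lemma B.4, the cutoff changes the statistic by $O_{\mathbb P}(R^{-2/3})$, outside an event whose probability is small for large $R$.

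The truncated kernel is bounded. So its average over all tuples is within $C_RL^{-1/2}$, in $L^2$, of its average over tuples from a uniformly random $L$-subset of $\{b+1,\dots,N\}$. By exchangeability, this subset may be taken to be $\{b+1,\dots,b+L\}$. The resulting average is a continuous function of finitely many entries. Let $N\to\infty$, then $L\to\infty$, then $R\to\infty$. ∎

### B.5 Proofs of Theorems 3.3 and 3.4

**Lemma B.6 (Adding a coordinate).** Let $g\in\mathbb R^p$ satisfy Assumption 3.1. Let $(g,e)$ be isotropic, where $e=e_0+\langle c,g\rangle$ with $|c|\le C$ and $\|e_0\|_q\le C_q$ for all $q$. Then $(g,e)$ satisfies Assumption 3.1.

*Proof.* For unit $u$ and even $q$,

$$(\mathbb E\langle g,u\rangle^q)^2\le\|\mathbb Eg^{\otimes q}\|_F^2=\mathbb E\langle g,g'\rangle^q .$$

So $\|e\|_q\le Cp^{(1-\delta)/2}$ for each $q$, which gives the first bound.

The variance bound for $g$ gives $\mathbb E\langle g,u\rangle^4\le Cp^{1-\delta}$, and hence $\mathbb Ee^4\le Cp^{1-\delta}$. By Cauchy–Schwarz, the new terms $e\langle g,u\rangle$ and $e^2$ of a quadratic form have second moments at most $Cp^{1-\delta}$. This gives the second bound. ∎

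*Proof of Theorem 3.3.* Passing to subsequences, we may assume that $n-p$ is constant.

**Step 1: Reduction to a square matrix.** Let $e=(y-\langle a_\star,z\rangle)/\sqrt{\mathcal L_p}$, so that $(g,e)$ is isotropic. Set $N=\max\{n,p+1\}$ and $b=N-n$. Append $N-p-1$ independent standard normal coordinates to $(g,e)$. By Assumption 3.2(i) and Lemma B.6, the resulting vector satisfies Assumption 3.1.

Let $G$ consist of $b$ auxiliary copies of this vector, followed by the $n$ training rows. Let $V$ consist of the last $N-p$ coordinate vectors. Associate to $a\in\mathbb R^p$ the vector

$$u=\big(\hat\Sigma^{1/2}(a_\star-a)/\sqrt{\mathcal L_p},\ 1,\ 0,\dots,0\big)\in\mathbb R^N .$$

These are exactly the vectors with $V^\top u=\mathsf e_1$, the first basis vector. The training residuals are $\sqrt{\mathcal L_p}\,(Gu)_i$ for $i>b$, and the test loss is $\mathcal L_p|u|^2$. The penalty is

$$\lambda|a|^2=\mathcal L_p\,\theta_N\,|A^{1/2}(u/\sqrt N-u_0)|^2,$$

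where

$$\theta_N=\lambda\operatorname{Tr}\hat\Sigma^{-1},\qquad A=\frac{N\hat\Sigma^{-1}}{\operatorname{Tr}\hat\Sigma^{-1}}\oplus0,\qquad u_0=\frac{(\hat\Sigma^{1/2}a_\star,\,0)}{\sqrt{N\mathcal L_p}} .$$

Assumption 3.2(ii) says that $\|A\|=o(N)$ and $|A^{1/2}u_0|\to0$.

Put $(t,\vartheta)=(1,\theta_N)$ if $b=0$, and $(t,\vartheta)=(\sqrt{\theta_N},1)$ if $b\ge1$. Define

$$\Gamma=G^{-1}\operatorname{diag}(I_b,\ tN^{-1/2}I_n),\quad K=\Gamma^\top\Gamma,\quad K_A=\Gamma^\top A\Gamma,\quad\Phi=\sqrt N\,\Gamma^\top V,$$

and $E=\operatorname{diag}(0_b,I_n)$. With $u=\sqrt N\,\Gamma c$, the estimator solves

$$\min_c\ |Ec|^2+\vartheta\,|A^{1/2}(\Gamma c-u_0)|^2\quad\text{subject to}\quad\Phi^\top c=\mathsf e_1, \tag{9}$$

and $\sigma_\varepsilon^2+\mathcal R=N\mathcal L_p\,c^\top Kc$. When $b\ge1$ and $\theta_N=0$, problem (9) is minimum-norm interpolation.

If $\lambda=0$ and $n\ge p$, the solution does not depend on $A$ or $u_0$ whenever $\Phi$ has full column rank. In that case we take $A=I$ and $u_0=0$.

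**Step 2: The limit is universal.** The quantities $\operatorname{Tr}K$, $\Phi^\top\Phi$ and $\|K-K_A\|_F^2$ are linear combinations of monomial statistics, with convergent coefficients. By Proposition B.5, $\|K\|$ and $\|\Phi\|$ are tight, and $\|K-K_A\|\to0$ in probability.

Let $Q=E+\vartheta K$. We claim that $\|Q^{-1}\|$ and $\|(\Phi^\top\Phi)^{-1}\|$ are tight.

- If $b=0$, then $Q\succeq I$ and $\Phi^\top\Phi=V^\top(G^\top G)^{-1}V$. The limit of the latter is the same as for Gaussian rows, so it is invertible by (F4).
- If $b\ge1$, then $c^\top Qc=|Ec|^2+|\Gamma c|^2$. Lemma B.3 with $L=b$ gives $(h_1,\dots,h_b)=OB^{-1}$. Hence $|(I-E)c|\le\|B\|(|\Gamma c|+\|\Gamma\||Ec|)$, which bounds $Q^{-1}$. Also, $\Phi$ is a single vector whose first coordinate has an almost surely nonzero limit.

So (9) is a well-conditioned quadratic problem. Its linear term satisfies $|\Gamma^\top Au_0|\le\|K_A\|^{1/2}|A^{1/2}u_0|\to0$ in probability. Its solution is therefore

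$$c=Q^{-1}\Phi(\Phi^\top Q^{-1}\Phi)^{-1}\mathsf e_1+o_{\mathbb P}(1).$$

On the event that all the norms above are at most $R$, approximate $Q^{-1}$ uniformly by a polynomial in $Q$. Since $E=I-\sum_{i\le b}\mathsf e_i\mathsf e_i^\top$, the entries of $\Phi^\top Q^j\Phi$ and $\Phi^\top Q^jKQ^{j'}\Phi$ are polynomials in $t$, $\vartheta$ and monomial statistics.

By Proposition B.5, $c^\top Kc$ converges in law to a limit that depends only on $n-p$ and $\theta$. Since $\sigma_\varepsilon^2\le\mathcal L_p$, the ratio $\mathcal R/(p\mathcal L_p)$ has the same limit.

**Step 3: Identification of the limit.** Take $z\sim\mathcal N(0,I_p)$, an independent $y\sim\mathcal N(0,1)$, and $\lambda=\theta/p$. This model satisfies all the assumptions, with $\mathcal L_p=1$. The singular value decomposition of $Z$ gives

$$\frac{\mathcal R}p=\sum_j\frac{ps_j^2\,\gamma_j^2}{(ps_j^2+\theta)^2}.$$

Delete $J\ge2$ indices along the shorter dimension of $Z$. Interlacing and (F4) give $\mathbb E\sum_{j>J}(ps_j^2)^{-1}\le1/(J-1)$. The tail of the sum is thus uniformly small, and the limit is $\Xi_m(\theta)$.

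For $\theta=0$ and $n=p-m$, we have $\mathcal R=\mathbf y^\top(ZZ^\top)^{-1}\mathbf y$, where $\mathbf y$ is the label vector. By (F4), this has the law of $\chi_n^2/\chi^2_{m+1}$. Hence $\Xi_m(0)$ has the law of $1/\chi^2_{m+1}$. ∎

*Proof of Theorem 3.4.* Use the same construction without the coordinate $e$, with $N=n\vee p$ and $t=1$. Let $M=(ZZ^\top)^+/\operatorname{Tr}\hat\Sigma^{-1}$.

If $n\le p$, block inversion shows that $M$ is the Schur complement of the upper-left $b\times b$ block of $K_A$. If $n>p$, the column space of $Z$ is $\ker\Phi^\top$, and $M=\Pi K_A\Pi$ with $\Pi=I-\Phi(\Phi^\top\Phi)^{-1}\Phi^\top$.

In both cases the only inverted matrix has fixed size and an invertible limit, as in Step 2. By Proposition B.5, the traces $(\operatorname{Tr}M^j)_{j\ge1}$ have the same joint limit as for standard Gaussian rows.

Nonincreasing nonnegative sequences with sum at most $R$ form a compact set in the product topology. On this set, the power sums of order at least two are continuous and separate points. Hence the ordered eigenvalues of $M$ also have the same limit as for Gaussian rows, namely $(1/\zeta_j)_j$. The formula for $\zeta_1$ at $m=0$ is due to Edelman (1988). ∎

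## C Details of the particular cases

*Proof of Corollary 3.6.* Let $C_P$ be the Poincaré constant. Then

$$\operatorname{Var}(g^\top Ag)\le4C_P\,\mathbb E|Ag|^2=4C_P\|A\|_F^2 .$$

Every $1$-Lipschitz $F$ satisfies $\|F-\mathbb EF\|_q\le C_q\sqrt{C_P}$ (Gromov and Milman, 1983). Apply this to $|g|$ and to linear forms, and use $|\mathbb Eg|\le1$. Both $\||g|^2-p\|_q$ and $\|\langle g,g'\rangle\|_q$ are then $O(p^{1-\delta})$. This proves case 1.

Case 2 follows, because centered isotropic log-concave laws have $C_P\le C\log p$ (Klartag, 2023).

In case 3, let $g=\gamma_1\otimes\cdots\otimes\gamma_s$ with $\gamma_i\in\mathbb R^d$ and $p=d^s$. Norms and inner products factorize, which gives the first bound with $\delta=1/(2s)$. The Gaussian Poincaré inequality gives the second:

$$\operatorname{Var}(g^\top Ag)\le4\sum_i\mathbb E\Big[|Ag|^2\prod_{j\ne i}|\gamma_j|^2\Big]=4s(d+2)^{s-1}\|A\|_F^2 .\qquad∎$$

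*Proof of Corollary 3.5.* Write $x=\Lambda^{1/2}x_0$ with $x_0$ standard Gaussian. Let $W$ have rows $\Lambda^{1/2}w_j$, with lengths $\varrho_j=1+o(1)$. Let $R$ be the correlation matrix of $Wx_0$.

Let $c_k(\varrho)$ be the $k$-th normalized Hermite coefficient of $\sigma(\varrho\,\cdot)$, which is continuous in $\varrho$. With $D_k=\operatorname{diag}(c_k(\varrho_j))$ and $R^{\circ k}$ the entrywise power,

$$p\hat\Sigma=\sum_{k\ge0}D_kR^{\circ k}D_k .$$

Every term is positive semidefinite. A non-affine Lipschitz function is not a polynomial, so $c_k(1)\ne0$ for some $k>1/\kappa$. For this $k$, Gershgorin's theorem gives $R^{\circ k}\succeq I/2$. Hence $p\hat\Sigma\succeq cI$.

Gershgorin's theorem also gives $\|W\|^2\le2p^{1-\kappa}$. So $g=(p\hat\Sigma)^{-1/2}\sigma(Wx_0)$ is a function of $x_0$ with squared Lipschitz constant $O(p^{1-\kappa})$. Corollary 3.6 applies with $\delta=\kappa/2$.

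Next, $\|\hat\Sigma^{-1}\|\le Cp$ and $\operatorname{Tr}\hat\Sigma^{-1}\ge p^2/\operatorname{Tr}\hat\Sigma\ge cp^2$. Under the conditions on $y$, we have $\mathcal L_p\ge c$ and $|a_\star|^2\le\|\hat\Sigma^{-1}\|\,\mathbb Ey^2\le Cp$. So Assumption 3.2 holds with $a_0=0$. ∎

## D Derivation of the rates

*Proof of Theorem 4.1.* Let $F=(\xi_k\phi_k(w_j))_{j\le p,\,k\ge1}$. Then $z=p^{-1/2}F\psi(x)$ and $\hat\Sigma=FF^\top/p$. Statements about $F$ below hold with probability tending to one.

**Step 1: The bottom of the spectrum.** We show that $FF^\top\succeq cp^{1-\alpha}I$.

Let $v_j=(\phi_k(w_j))_{k\le M}$. Multiplying the $v_j$ by independent signs does not change the spectrum of their Gram matrix. After doing so, they are centered, and sub-Gaussian by (1).

Fix a unit vector $a\in\mathbb R^p$. The sum $\sum_{i\ne j}a_ia_j\langle v_i,v_j\rangle$ is four times the average, over subsets $I\subset[p]$, of $\langle\sum_{i\in I}a_iv_i,\sum_{j\notin I}a_jv_j\rangle$. This is an inner product of two independent centered sub-Gaussian vectors in $\mathbb R^M$. Its moment generating function is at most $e^{Cs^2M}$ for $|s|\le c$.

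Jensen's inequality and a union bound over a $1/4$-net bound the off-diagonal part of the Gram matrix by $C(\sqrt{pM}+p)$ in norm. By (1), the diagonal entries are $M(1+o(1))$. For $M=C_0p$ with $C_0$ large, the Gram matrix is therefore at least $M/2$. Hence $FF^\top\succeq M^{1-\alpha}I/2$.

**Step 2: The two constants.** Put $\mathsf B(\nu)=\nu\langle\beta,(\Sigma+\nu)^{-1}\beta\rangle$. For fixed $t>0$ let $\kappa=tp^{1-\alpha}$, and let $\nu_t$ solve $p-\kappa/\nu_t=\operatorname{Tr}\Sigma(\Sigma+\nu_t)^{-1}$.

We use Theorem A.2 of DLM, a variant of Theorem 4 of Misiakiewicz and Saeed (2024). Its parameter $\rho_\kappa(p)$ is $O(\log p)$ here. Under (1) it gives

$$\kappa\langle\beta,(F^\top F+\kappa)^{-1}\beta\rangle=(1+o(1))\,\mathsf B(\nu_t),\qquad\operatorname{Tr}FF^\top(FF^\top+\kappa)^{-1}=(1+o(1))\Big(p-\frac\kappa{\nu_t}\Big). \tag{10}$$

As $\nu\to0$, $\operatorname{Tr}\Sigma(\Sigma+\nu)^{-1}\sim c_\alpha\nu^{-1/\alpha}$. So $\nu_t\asymp\nu_{\mathsf A}\asymp p^{-\alpha}$, and $\nu_t/\nu_{\mathsf A}\to1$ as $p\to\infty$ and then $t\to0$. Also,

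$$\mathsf B(\nu_{\mathsf A})\le\mathsf B(\nu_t)\le(\nu_t/\nu_{\mathsf A})\,\mathsf B(\nu_{\mathsf A}).$$

The second identity in (10) gives $\operatorname{Tr}(FF^\top+\kappa)^{-1}=(1+o(1))/\nu_t$. By Step 1, this trace is within a factor $1+Ct$ of $\operatorname{Tr}(FF^\top)^{-1}$. Letting $t\to0$,

$$\operatorname{Tr}\hat\Sigma^{-1}=(1+o_{\mathbb P}(1))\,p/\nu_{\mathsf A}.$$

Let $\mu_j$ be the eigenvalues of $FF^\top$, and $b_j$ the coordinates of $\beta$ along the right singular vectors of $F$. Then $|a_\star|^2=p\sum_jb_j^2/\mu_j$, and

$$\kappa\langle\beta,(F^\top F+\kappa)^{-1}\beta\rangle=\mathcal L_p-\sigma_\varepsilon^2+\sum_j\frac{\kappa\,b_j^2}{\mu_j+\kappa}.$$

Taking $t=1$ and using Step 1 gives $p^{1-\alpha}\sum_jb_j^2/\mu_j\le C\,\mathsf B(\nu_{\mathsf A})$. So for general $t$ the last sum is at most $Ct\,\mathsf B(\nu_{\mathsf A})$. Letting $t\to0$, we obtain

$$\mathcal L_p=(1+o_{\mathbb P}(1))\,\mathsf L_{\mathsf A},\qquad\|\hat\Sigma^{-1}\|+|a_\star|^2/\mathcal L_p\le Cp^\alpha=o(\operatorname{Tr}\hat\Sigma^{-1}).$$

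**Step 3: Conclusion.** Given the weights, $g=J\psi(x)$ with $JJ^\top=I_p$. So (1) implies Assumption 3.1 with $\delta=1/2$.

The residual $y-\langle a_\star,z\rangle$ is $\varepsilon$ plus a linear form in $\psi(x)$, and that form is sub-Gaussian. So Assumption 3.2(i) holds with $a_0=a_\star$. Step 2 gives Assumption 3.2(ii) and $\lambda\operatorname{Tr}\hat\Sigma^{-1}\to\theta$, both in probability.

Apply Theorem 3.3 conditionally on the weights, along subsequences on which these limits hold almost surely. This proves the limit law.

Under the source condition,

$$\mathsf B(\nu_{\mathsf A})\asymp p^{-\alpha}\sum_{k\le p}k^{\alpha-1-2\alpha r}+\sum_{k>p}k^{-1-2\alpha r}.$$

This has order $p^{-\alpha(2r\wedge1)}$ for $r\ne1/2$, and order $p^{-\alpha}\log p$ for $r=1/2$. ∎
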